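\documentclass{article}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem*{abridged}{Theorem~\ref{thm:main} (abridged)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Ttran}{\mathsf{T}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\diagm}{\mathsf{diag}}
\newcommand{\gap}{\mathsf{relgap}}
\newcommand{\gapKS}{\mathsf{relgap}^{\mathrm{KS}}}
\newcommand{\rd}{\mathsf{reldist}}
\newcommand{\chim}{\chi_{\mathsf{mono}}}
\newcommand{\chic}{\chi_{\mathsf{coef}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tang}{\tan\angle\bigl(\range(Q),\Kr_{d}(A,\Omega)\bigr)}

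\begin{document}

\title{Cluster robustness of randomized small-block Krylov methods\\ without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block Krylov method started from $b$ random vectors can resolve a cluster of $m=bd$ eigenvalues. For symmetric matrices and Gaussian starts, Shao explained this by a structural bound, and Kressner and Shao proved a probabilistic bound of order $\gap_b^{-(d-1)}$, with a prefactor exponential in $m$. We prove cluster robustness for arbitrary square matrices, including nonnormal and defective ones, and for starts with independent entries of bounded density and second moment. The eigenvalue gap is replaced by the distance to a matrix with an eigenvalue of high geometric multiplicity, and no eigenvector condition number appears. The exponent of this distance is at most $2(d-1)$ whenever block size $b$ can succeed at all. It takes the optimal value $d-1$ for normal matrices, for $b=1$, and for every matrix if the block has one column to spare. For symmetric matrices and Gaussian starts, the same approach replaces the two uncontrolled random quantities in Shao's bound by one, with an explicit polynomial prefactor. The main tool is a scalar polynomial that almost annihilates the inverse of the block Krylov matrix.
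\end{abstract}

\section{Introduction}

Let $A\in\Cx^{n\times n}$ and $\Omega\in\R^{n\times b}$. The block Arnoldi method, which becomes block Lanczos for symmetric $A$, approximates eigenvalues and invariant subspaces of $A$ from the space
\[
\Kr_\ell(A,\Omega):=\range\,K_\ell(A,\Omega),\qquad K_\ell(A,\Omega):=[\Omega,A\Omega,\dotsc,A^{\ell-1}\Omega].
\]
We consider the small-block regime, in which $\Omega$ is random and $m=bd<n$ eigenvalues are wanted, with $d\geq2$. Let the orthonormal columns of $Q\in\Cx^{n\times m}$ span a left invariant subspace belonging to these eigenvalues:
\begin{equation}\label{eq:Q}
Q^*A=MQ^*,\qquad M\in\Cx^{m\times m}.
\end{equation}
As in \cite{Shao,KS}, cluster robustness is measured by the tangent of the largest principal angle,
\begin{equation}\label{eq:angle}
\tang .
\end{equation}
For symmetric $A$, the columns of $Q$ can be taken to be the wanted eigenvectors. In general, \eqref{eq:angle} is the only factor of the convergence estimate that depends on $\Omega$; see Section~\ref{sec:app}.

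The symmetric case with Gaussian $\Omega$ has been studied in several works. Meyer, Musco and Musco \cite{MMM} showed that only gaps of order $b$ matter, at the price of a Krylov depth and an exponent of about $m-b$. Chen, Epperly, Meyer, Musco and Rao \cite[Thm.~4.1]{Chen} reached depth $d$ and exponent $6(d-1)$, in terms of gaps between consecutive eigenvalues. Shao \cite{Shao} splits the wanted eigenvalues into $d$ groups of size $b$ and lets $\gap_b$ be the least distance between two groups, divided by $\lambda_{\max}(A)-\lambda_{\min}(A)$. His main theorem \cite[Thm.~3]{Shao} yields
\begin{equation}\label{eq:shao}
\tang\leq c_\Omega\Bigl(\frac{\chim\chic}{\gap_b}\Bigr)^{d-1},
\end{equation}
where $c_\Omega$ is polynomially bounded with high probability, while $\chim$ and $\chic$ are random quantities for which a bound is only conjectured. Recently, Kressner and Shao \cite[Thm.~1]{KS} proved an unconditional bound with the optimal exponent $d-1$, which we discuss below.

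All of these arguments start from an orthonormal eigenbasis. Without symmetry, eigenvalue gaps are not even the right parameter: all gaps of a Jordan block vanish, and yet a single random vector generates the whole space. The true obstruction is an eigenvalue of $M$ of \emph{geometric} multiplicity larger than $b$. In that case some left eigenvector annihilates $\Omega$, and \eqref{eq:angle} is infinite. We therefore define, for $0\leq j<m$,
\begin{equation}\label{eq:dist}
\gamma_j(M):=\min_{z\in\Cx}\sigma_{m-j}(M-zI),\qquad
\rd_j:=\frac{\gamma_j(M)}{\min_{z\in\Cx}\norm{A-zI}} .
\end{equation}
By the Eckart--Young theorem, $\gamma_j(M)$ is the distance from $M$ to the nearest matrix having an eigenvalue of geometric multiplicity larger than $j$. Hence $\gamma_b(M)$ is the distance to the problems on which block size $b$ must fail. We have $0=\rd_0\leq\dotsb\leq\rd_{m-1}\leq1$, and $\rd_{m-1}$ is the relative radius of the cluster. If $A$ is symmetric with wanted eigenvalues $\lambda_1\leq\dotsb\leq\lambda_m$, then
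\[
\rd_b=\min_{i}\frac{\lambda_{i+b}-\lambda_i}{\lambda_{\max}(A)-\lambda_{\min}(A)}\geq\gap_b .
\]
Our main result is that these distances control \eqref{eq:angle} for every matrix.

\begin{abridged}
Let $A$ be any square matrix and let $\Omega$ be Gaussian. With probability at least $1-\delta$,
\[
\tang\leq\sqrt n\,\Bigl(\frac{(m/\delta)^{C}}{\max\{\rd_{b-1},\,\rd_b^{2}\}}\Bigr)^{d-1},
\]
where $C$ is an absolute constant. If $M$ is normal or $b=1$, the denominator can be replaced by $\rd_b$.
\end{abridged}

The full statement also covers non-Gaussian starts. For symmetric matrices and Gaussian starts we obtain explicit constants as well: Theorem~\ref{thm:sym} gives
\begin{equation}\label{eq:introsym}
\tang\leq\frac{220\,m^2d\sqrt{bn}\,\log^2(8m^2d/\delta)}{\delta}\cdot\gap_b^{-(d-1)}
\end{equation}
with probability at least $1-\delta$. This is \eqref{eq:shao} with $\chim\chic$ replaced by $1$.

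\begin{remark}\label{rmk:open}
The exponent $d-1$ cannot be lowered; see Section~\ref{sec:sharp}. For nonnormal $M$ and $b\geq2$, we attain it in terms of $\rd_{b-1}$, that is, when the block has one more column than the multiplicities require. We do not know whether the square on $\rd_b$ is necessary in the remaining case.
\end{remark}

\paragraph{Relation to \cite{KS} and other work.}
For symmetric $A$ whose unwanted eigenvalues $\lambda_j$, $j>m$, lie outside $[\lambda_1,\lambda_m]$, the bound in \cite{KS} is a multiple of $(\gapKS_b)^{-(d-1)}$, where
\[
\gapKS_b:=\min_{i\leq m-b}\ \min_{j>m}\frac{\lambda_{i+b}-\lambda_i}{\max\{\abs{\lambda_i-\lambda_j},\abs{\lambda_{i+b}-\lambda_j}\}} .
\]
Its prefactor contains $\chi_\tau^m\delta^{-1-\tau}$ for a parameter $0<\tau\leq1$, where $\chi_1\approx3.94$ and $\chi_\tau$ grows as $\tau$ decreases. In this setting, Theorem~\ref{thm:sym} reduces the exponential factor from $\chi_\tau^{bd}$ to $3^{d-1}$, and the dependence on $\delta$ to $\delta^{-1}$ up to logarithms. The proof in \cite{KS} estimates moments of a determinant that is multilinear in independent Gaussian rows. This structure is lost for nonnormal matrices. For those, Beattie, Embree and Rossi \cite{BER} give single-vector convergence bounds with a constant depending on the starting vector. We are not aware of an earlier probabilistic bound on \eqref{eq:angle} for general matrices in the small-block regime.

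Our proof differentiates the inverse Krylov matrix with respect to $\Omega$. It is inspired by Nie's matrix anti-concentration inequalities \cite{Nie}, used in \cite{Chen}, which reduce the smallest singular value of a linear random matrix to bilinear forms. Treating one column of $\Omega$ at a time goes back to Peng and Vempala \cite{PV}, and fractional moments are used for this problem in \cite{KS}. From control theory we borrow the Hautus test \cite{Hautus} and its quantitative form \cite{Eising}.

\paragraph{Notation.}
The symbol $\norm{\cdot}$ stands for the Euclidean or spectral norm, $\norm{\cdot}_\fro$ for the Frobenius norm, and $\sigma_1\geq\sigma_2\geq\dotsb$ for singular values. We write $e_i$ for coordinate vectors and $M-z$ for $M-zI$. A bound with a vanishing denominator is read as $+\infty$.

\section{Random block Krylov matrices}\label{sec:krylov}

\begin{definition}
Let $\rho\geq1$. A real random matrix is $\rho$-regular if its entries are independent and each has a density bounded by $\rho$ and second moment at most $1$.
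\end{definition}

Throughout this section, $M\in\Cx^{m\times m}$ satisfies $\norm M\leq1$, so that $\gamma_j:=\gamma_j(M)\leq1$. The starting block is
\[
G=B\Gamma,\qquad B\in\Cx^{m\times N},\quad BB^*=I,
\]
where $B$ is fixed and $\Gamma$ is $\rho$-regular with at most $m$ columns. Unless stated otherwise, $G=[g_1,\dotsc,g_b]$ and $K:=K_d(M,G)$. We identify a vector $p\in\Cx^{bd}$ with $b$ polynomials $p_1,\dotsc,p_b$ of degree less than $d$, its \emph{components}, in such a way that
\[
Kp=p_1(M)g_1+\dotsb+p_b(M)g_b .
\]

Given a failure probability $0<\delta<1$, the letter $L$ denotes a number of the form $(2\rho N/\delta)^C$, where the absolute constant $C$ may increase from one occurrence to the next. A union bound over polynomially many events in $N$ only changes $C$. By Markov's inequality, $\norm G\leq L$ with probability at least $1-\delta$; we include this event wherever it is needed.

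\subsection{Derivatives along roots}

At a random point, an algebraic function of low degree is unlikely to have a derivative much larger than its values.

\begin{lemma}\label{lem:der}
Let $\xi$ be a real random variable with density at most $\rho$. Let $P,F_1,F_2\in\Cx[s,t]$ have degree at most $D\geq1$ in each variable, with $P\neq0$, and put $F=F_1/F_2$. With probability at least $1-\delta$, each root of $P(\xi,\cdot)$ extends to a unique holomorphic root $z(s)$ of $P(s,\cdot)$ near $s=\xi$, and
\[
\Bigl|\frac{\mathrm d}{\mathrm ds}F\bigl(s,z(s)\bigr)\Big|_{s=\xi}\Bigr|\leq\frac{512\rho D^6}{\delta}\max_{z':\,P(\xi,z')=0}\abs{F(\xi,z')},
\]
provided that $F_2(\xi,\cdot)$ vanishes at none of these roots.
\end{lemma}

\begin{proof}
Replace $P$ by the product of its distinct irreducible factors. Let $q$ be its degree in $t$ and $a(s)$ its leading coefficient. We may assume $q\geq1$. The resultant $\Delta(s)=\operatorname{Res}_t(P,\partial_tP)$ is a nonzero polynomial. Regarding $wF_2-F_1$ as a polynomial of formal degree $D$ in $t$, write
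\[
\operatorname{Res}_t(P,wF_2-F_1)=a(s)^D\prod_{i=1}^q\bigl(wF_2(s,z_i)-F_1(s,z_i)\bigr)=\sum_{j=0}^qh_j(s)w^{q-j},
\]
where $z_i=z_i(s)$ are the roots of $P(s,\cdot)$. The polynomials $a,\Delta,h_0,\dotsc,h_q$ have degree at most $2D^2$, so the nonzero ones have at most $8D^3$ zeros in total. With probability at least $1-\delta$, none of these zeros lies in the disc $\abs{s-\xi}<r:=\delta/(16\rho D^3)$.

On this disc the $z_i(s)$ are distinct and holomorphic. The proviso says that $h_0(\xi)\neq0$. Thus $h_0$ has no zero in the disc, and the functions $w_i(s)=F(s,z_i(s))$ are holomorphic there. Put $\omega=\max_i\abs{w_i(\xi)}$, so that $\abs{h_j(\xi)/h_0(\xi)}\leq(D\omega)^j$. For $\abs{s-\xi}\leq r/(4D^2)$, factorization shows that each nonzero $h_j$ satisfies $\frac12\leq\abs{h_j(s)/h_j(\xi)}\leq2$. Hence $\abs{h_j(s)/h_0(s)}\leq(4D\omega)^j$ for $j\geq1$. The standard bound for the roots of a polynomial gives
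\[
\abs{w_i(s)}\leq2\max_{j\geq1}\abs{h_j(s)/h_0(s)}^{1/j}\leq8D\omega,
\]
and Cauchy's estimate yields $\abs{w_i'(\xi)}\leq32D^3\omega/r$.
\end{proof}

Taking $P=t$ gives a bound for the logarithmic derivative of a rational function of $s$.

\subsection{An almost annihilating polynomial}

We first check that $K$ is invertible. This also follows from Rosenbrock's structure theorem \cite{Rosenbrock}; we include a direct argument.

\begin{lemma}\label{lem:nonsing}
If $m=bd$ and every eigenvalue of $M$ has geometric multiplicity at most $b$, then $K$ is nonsingular almost surely.
\end{lemma}

\begin{proof}
For a generic $G_0\in\Cx^{m\times b}$, the matrix $[M-z,G_0]$ has rank $m$ at every eigenvalue $z$. By the Hautus test, the columns of $M^jG_0$, $j\geq0$, span $\Cx^m$. Consider the map
\[
(S,F,H)\mapsto\bigl(S(M+HF)S^{-1},SH\bigr).
\]
Its differential at $(I,0,G_0)$ is $(X,F,E)\mapsto(XM-MX+G_0F,\;XG_0+E)$. If $\operatorname{tr}\bigl(Y(XM-MX+G_0F)\bigr)=0$ for all $X$ and $F$, then $YM=MY$ and $YG_0=0$, whence $Y=0$. So the differential is onto, and the image of the map contains an open set of pairs.

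The pairs $(M',G')$ with $\det K_d(M',G')\neq0$ are dense, because a block shift provides one such pair. Therefore $K_d(M+HF,H)$ is nonsingular for some $F$ and $H$. It has the same range as $K_d(M,H)$. Since $B$ is onto, $\det K$ is a nonzero polynomial in the entries of $\Gamma$.
\end{proof}

The next lemma is the basis of our analysis. Although $K^{-1}$ may be huge, a single scalar polynomial of degree less than $d$ reduces it to moderate size. We call a polynomial \emph{normalized} if the largest modulus of its coefficients is $1$.

\begin{lemma}\label{lem:ann}
Under the assumptions of Lemma~\ref{lem:nonsing}, let $p=K^{-1}e_1$. Let $f$ be an entry of $p$ of largest modulus, let $p_c$ be the component containing it, and put $\pi=p_c/f$. Then $\pi$ is normalized, and $\norm{K^{-1}\pi(M)}\leq L$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
As a function of one entry of $\Gamma$, each entry of $p$ is a ratio of polynomials of degree at most $m$. By Lemma~\ref{lem:der} and a union bound, all first partial derivatives of all entries of $p$ are at most $L\abs f$ in modulus. Since $K$ is linear in $\Gamma$,
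\[
\frac{\partial p}{\partial\Gamma_{ac}}=-K^{-1}p_c(M)Be_a,\qquad1\leq a\leq N.
\]
Thus $\norm{K^{-1}\pi(M)B}\leq L$, and the claim follows from $BB^*=I$.
\end{proof}

To recover $K^{-1}$, we remove the linear factors of $\pi$ one by one.

\begin{lemma}\label{lem:chain}
Let $\pi$ be a normalized polynomial of degree less than $d$, and let $0<\tau\leq1$. If $\sigma_m([M-z,G])\geq\tau$ at every root $z$ of $\pi$, then every row vector $y$ satisfies
\[
\norm y\leq(4/\tau)^{d-1}\bigl(\norm{y\pi(M)}+\norm{yK}\bigr).
\]
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{eq:factor}
\pi=\alpha f_1\dotsb f_q,\qquad f_i(t)=\frac{t-z_i}{\max\{1,\abs{z_i}\}} .
\end{equation}
The coefficient vector of each $f_i$ has $1$-norm at most $2$, so $\abs\alpha\geq2^{-q}$. For every row vector $v$,
\[
\tau\norm v\leq2\norm{vf_i(M)}+\norm{vG}.
\]
This follows from the hypothesis if $\abs{z_i}\leq2$, and from $\sigma_m(f_i(M))\geq1/2$ otherwise. Apply it to $y_0=y$ and $y_i=y_{i-1}f_i(M)$. We have $\norm{y_iG}\leq2^i\norm{yK}$ and $\norm{y_q}\leq2^q\norm{y\pi(M)}$, so that
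\[
\norm y\leq(4/\tau)^q\norm{y\pi(M)}+\sum_{i=0}^{q-1}\frac{4^i}{\tau^{i+1}}\norm{yK}.
\]
The sum is at most $(4/\tau)^q\norm{yK}$, and $q\leq d-1$.
\end{proof}

\subsection{The Hautus test at random points}

At a point that does not depend on $G$, the hypothesis of Lemma~\ref{lem:chain} is easy to verify.

\begin{lemma}\label{lem:fixed}
Let $S$ be a fixed matrix with $m$ rows and at least $m$ columns, and let $G$ have $l<m$ columns. With probability at least $1-\delta$,
\[
\sigma_m([S,G])\geq\min\{\sigma_{m-l}(S),1\}/L .
\]
\end{lemma}

\begin{proof}
If $w$ is a fixed unit row vector, some entry of $wB$ has modulus at least $N^{-1/2}$. Hence $\Pr(\abs{wg_c}\leq\epsilon)\leq2\rho\sqrt N\epsilon$. Let the rows of $W$ be the conjugated left singular vectors of $S$ for its $l$ smallest singular values. The distance from the $c$th column of $WG$ to the span of the others is at least $\abs{wg_c}$, for a unit row vector $w$ independent of $g_c$. Also, $\sigma_l(WG)$ is at least $l^{-1/2}$ times the least of these distances. Thus $\sigma_l(WG)\geq1/L$ with the required probability.

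Now write a row vector as $v=\alpha W+v'$, with $v'W^*=0$. Then $\sigma_{m-l}(S)\norm{v'}\leq\norm{vS}$ and $\norm\alpha\leq L(\norm{vG}+\norm{v'}\norm G)$, which proves the lemma.
\end{proof}

The roots of $\pi$, however, depend on $G$. For nonnormal $M$ this matters. The matrix $M-z$ can be nearly singular on a large region, with approximate null vectors that vary with $z$, and a point chosen after seeing $G$ can exploit this freedom. The following lemma shows that the freedom costs at most one column.

\begin{lemma}\label{lem:roots}
Let $G$ have $l$ columns, $1\leq l\leq m$. Let $P(\Gamma,t)$ be a fixed polynomial of degree at most $m$ in $t$ and in each entry of $\Gamma$. With probability at least $1-\delta$, either $P(\Gamma,\cdot)$ is the zero polynomial, or each of its roots $z$ satisfies
\begin{align}
\sigma_m([M-z,G])&\geq\gamma_{l-1}/L,\label{eq:H1}\\
\sigma_{m-1}([M-z,G])&\geq\gamma_{l+1}/L\qquad\text{if }l\leq m-2.\label{eq:H2}
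\end{align}
\end{lemma}

\begin{proof}
The idea is to differentiate an approximate null vector of $[M-z,G]$ in directions that keep $z$ fixed. This produces further approximate null vectors of $M-z$.

\emph{A differentiable family.}
Fix $0<\theta\leq1$; none of the constants below depends on it. Let $T$ be an independent complex Gaussian matrix of size $(2m+l)\times m$, and put
\[
S=S(\Gamma,t):=[M-t,\;B\Gamma,\;\theta I],\qquad R=R(\Gamma,t):=(ST)^{-1}S .
\]
The matrix $S$ always has full row rank. If the rows of $Z$ are an orthonormal basis of its row space, then $R=(ZT)^{-1}Z$. Conditionally on $\Gamma$, at each root of $P(\Gamma,\cdot)$ the matrix $ZT$ is a square complex Gaussian matrix. Hence, with probability at least $1-\delta/3$, we have $\norm T\leq L$ and $\norm R\leq L$ at all roots.

The entries of $R$ are ratios of polynomials of degree at most $m$ in each variable, with denominator $\det(ST)$. Apply Lemma~\ref{lem:der} to each entry of $R$ and each variable $\Gamma_{ac}$, conditioning on $T$ and the other variables. Outside a further event of probability $\delta/3$, we obtain $\norm{\dot R}\leq L$ for every root and every $(a,c)$. Here the dot denotes the derivative with respect to $\Gamma_{ac}$ along the root. Differentiating $STR=S$ gives
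\begin{equation}\label{eq:Sdot}
\dot S-\dot ST(ST)^{-1}S=ST\dot R,\qquad\text{where}\quad\dot S=[-\dot zI,\;Be_ae_c^\Ttran,\;0].
\end{equation}
The rest of the argument is deterministic.

\emph{New approximate null vectors.}
Let $\nu\in\{1,2\}$, and suppose that $\sigma_{m-\nu+1}([M-z,G])\leq\theta$ at some root $z$. Then there is $V\in\Cx^{\nu\times m}$ with orthonormal rows and $\norm{VS}\leq2\theta$. Multiplying \eqref{eq:Sdot} by $V$ shows that $X=-V\dot ST(ST)^{-1}$ satisfies $\norm{XS+V\dot S}\leq L\theta$.

Every $E\in\Cx^{m\times l}$ equals $\sum_{a,c}(B^*E)_{ac}Be_ae_c^\Ttran$. Forming the same combinations of the matrices $X$ and of the numbers $\dot z$, we obtain complex linear maps $E\mapsto X(E)\in\Cx^{\nu\times m}$ and $E\mapsto\zeta(E)\in\Cx$ with
\[
\norm{X(E)S+V[-\zeta(E)I,\;E,\;0]}\leq L\theta\norm E_\fro .
\]
If $\norm E_\fro=1$ and $\zeta(E)=0$, the three blocks give
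\begin{equation}\label{eq:three}
\norm{X(E)(M-z)}\leq L\theta,\qquad\norm{X(E)G+VE}\leq L\theta,\qquad\norm{X(E)}\leq L .
\end{equation}
We choose such directions as follows.
\begin{itemize}
\item If $\nu=1$, put $h=l-1$. Choose orthonormal row vectors $u_1,\dotsc,u_h$ of length $l$ with $\zeta(V^*u_c)=0$, and set $w_c=X(V^*u_c)$.
\item If $\nu=2$, put $h=l$ and $u_c=e_c^\Ttran$. For each $c$, choose a unit vector $x_c\in\Cx^2$ with $\zeta(V^*x_cu_c)=0$, and set $w_c=x_c^*X(V^*x_cu_c)$.
\end{itemize}
Let $W$ and $U$ have rows $w_c$ and $u_c$, respectively. The rows of $U$ are orthonormal. By \eqref{eq:three}, there is a number $L_0\geq2$ of the form $L$ such that
\[
\norm{W(M-z)}\leq L_0\theta,\qquad\norm{WG+U}\leq L_0\theta,\qquad\norm W\leq L_0,\qquad\norm G\leq L_0 .
\]

\emph{Counting dimensions.}
Let $w=\alpha V+\beta W$ and $\mu=\norm\alpha+\norm\beta$. Multiplication by $G$ gives $\norm\beta\leq L_0\norm w+L_0\theta\mu$. Moreover, $\norm\alpha\leq\norm w+L_0\norm\beta$. Hence $\mu\leq3L_0^2\norm w+2L_0^2\theta\mu$. If $\theta\leq1/(4L_0^2)$, it follows that
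\[
\mu\leq6L_0^2\norm w\qquad\text{and}\qquad\norm{w(M-z)}\leq L_0\theta\mu\leq6L_0^3\theta\norm w .
\]
By the first inequality, these vectors $w$ form a space of dimension $\nu+h$. By the second, $\gamma_{\nu+h-1}\leq6L_0^3\theta$. If $\gamma_{\nu+h-1}>0$, this is impossible for $\theta=\gamma_{\nu+h-1}/(7L_0^3)$. The cases $\nu=1$ and $\nu=2$, each with $\delta/2$ in place of $\delta$, give \eqref{eq:H1} and \eqref{eq:H2}.
\end{proof}

\subsection{The smallest singular value}

\begin{theorem}\label{thm:smin}
Each of the following bounds holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] If $b\leq m$, $d=\lceil m/b\rceil$ and $\gamma_{b-1}>0$, then $\sigma_m(K)\geq L^{-d}\gamma_{b-1}^{\,d-1}$.
\item[(b)] If $m=bd$, $d\geq2$, and $M$ is normal or $b=1$, then $\sigma_m(K)\geq L^{-d}\gamma_b^{\,d-1}$.
\item[(c)] If $m=bd$ and $d\geq2$, then $\sigma_m(K)\geq L^{-d}\gamma_b^{\,2(d-1)}$.
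\end{enumerate}
\end{theorem}

\begin{proof}
In (b) and (c) we may assume $\gamma_b>0$. Thus Lemma~\ref{lem:nonsing} applies whenever $m=bd$.

\emph{(a)} Suppose first that $m=bd$. The polynomial $\pi$ of Lemma~\ref{lem:ann} is a multiple of one of the $b$ components of $\operatorname{adj}(K)e_1$, and each of these is a polynomial as in Lemma~\ref{lem:roots}. By \eqref{eq:H1}, Lemma~\ref{lem:chain} applies with $\tau=\gamma_{b-1}/L$. Every row $y$ of $K^{-1}$ satisfies $\norm{yK}=1$ and $\norm{y\pi(M)}\leq L$. Therefore $\norm y\leq L^d\gamma_{b-1}^{-(d-1)}$, which proves the claim.

If $k=bd-m$ is positive, then $k\leq b-1$. Replace $M$ by $\widehat M=\frac13\diagm(M,3I_k)$ and $B$ by $\diagm(B,I_k)$, and append $k$ Gaussian rows to $\Gamma$. For every $z$, one of the blocks $M-z$ and $(3-z)I_k$ has all its singular values at least $1$. Hence $\gamma_{b-1}(\widehat M)\geq\gamma_{b-1}/3$. The first $m$ rows of the new, square Krylov matrix are $K\,\diagm(I,3^{-1}I,\dotsc,3^{1-d}I)$. So $\sigma_m(K)$ is at least the smallest singular value of that square matrix, to which the first case applies.

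\emph{(b)} By Lemma~\ref{lem:fixed}, $\sigma_m([M-\lambda,G])\geq\tau:=\gamma_b/L$ at all eigenvalues $\lambda$ of $M$. If $M$ is normal, this implies $\sigma_m([M-z,G])\geq\tau/2$ for every $z\in\Cx$. Indeed, either $z$ is within $\tau/2$ of an eigenvalue, or $\sigma_m(M-z)\geq\tau/2$.

If $b=1$, make a unitary change of basis so that $Me_1=\lambda e_1$. Then $(M-\lambda)\pi(M)g_1=0$. Since $g_1$ is cyclic, $(t-\lambda)\pi(t)$ is a scalar multiple of the characteristic polynomial, and all roots of $\pi$ are eigenvalues. In both cases, Lemmas~\ref{lem:ann} and~\ref{lem:chain} finish the proof as in (a).

\emph{(c)} By (b), we may assume $b\geq2$. Fix $\eta>0$ and a column index $c$. Let $\mathcal E$ be the event that an entry of $K^{-1}$ of largest modulus exceeds $1/\eta$ in modulus and belongs to the $c$th component of its column. Let $G'$ be $G$ without $g_c$. Replacing $g_c$ by an independent copy $\widetilde g$ gives a Krylov matrix $\widetilde K$ and a corresponding event $\widetilde{\mathcal E}$. Conditionally on $G'$, the two events are independent and equally likely, so
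\begin{equation}\label{eq:square}
\Pr(\mathcal E)^2\leq\Pr(\mathcal E\cap\widetilde{\mathcal E}).
\end{equation}
We use Lemmas~\ref{lem:ann}, \ref{lem:fixed} and~\ref{lem:roots} and part (a) with total failure probability $(\delta/b)^2$. Suppose that their conclusions hold and that $\mathcal E\cap\widetilde{\mathcal E}$ occurs.

From $\mathcal E$ and Lemma~\ref{lem:ann}, we obtain a unit row vector $y$ with
\[
\norm{yK}\leq\eta,\qquad\norm{y\pi(M)}\leq\norm{yK}\,\norm{K^{-1}\pi(M)}\leq L\eta .
\]
From $\widetilde{\mathcal E}$, dividing a column of $\widetilde K^{-1}$ by its largest entry, we obtain $\widetilde p$ with entries of modulus at most $1$ such that $\widetilde\pi:=\widetilde p_c$ is normalized and
\begin{equation}\label{eq:relation}
\Bigl\|\widetilde\pi(M)\widetilde g+\sum_{c'\neq c}\widetilde p_{c'}(M)g_{c'}\Bigr\|\leq\eta .
\end{equation}

\emph{Step 1: $y$ almost annihilates a Krylov matrix of twice the depth.}
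Let $\pi_0$ be the monic factor of $\pi$ formed by its roots of modulus at most $2$. From \eqref{eq:factor}, we get $\norm{y\pi_0(M)}\leq4^d\norm{y\pi(M)}$. For $j\leq2d$, divide $t^j=\phi(t)\pi_0(t)+\psi(t)$ with $\deg\psi<\deg\pi_0$. The coefficients of $\phi$ are complete homogeneous symmetric polynomials, of degree at most $2d$, in the roots of $\pi_0$. Hence the coefficients of $\phi$ and $\psi$ are at most $C^d$ in modulus, and
\begin{equation}\label{eq:deep}
\norm{yM^jG}\leq\norm{y\pi_0(M)}\,\norm{\phi(M)G}+\norm{y\psi(M)G}\leq L^d\eta,\qquad0\leq j\leq2d .
\end{equation}

\emph{Step 2: $\widetilde y:=y\widetilde\pi(M)$ is small.}
Let $j<d$. By \eqref{eq:deep}, $\norm{\widetilde yM^jG}\leq L^d\eta$. Multiplying the vector in \eqref{eq:relation} by $yM^j$ and using \eqref{eq:deep} again gives $\abs{\widetilde yM^j\widetilde g}\leq L^d\eta$. Thus $\norm{\widetilde yK_d(M,[G,\widetilde g])}\leq L^d\eta$. The block $[G,\widetilde g]$ has $b+1\leq m$ columns, and $\lceil m/(b+1)\rceil\leq d$. Part (a) for this block yields
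\[
\norm{y\widetilde\pi(M)}\leq L^d\gamma_b^{-(d-1)}\eta .
\]

\emph{Step 3: the factors of $\widetilde\pi$ can be removed.}
The polynomial $\widetilde\pi$ is a multiple of the $c$th component of one of the $m$ columns of $\operatorname{adj}(\widetilde K)$. Conditionally on $\widetilde g$, apply \eqref{eq:H2} to $G'$ and to each of these $m$ polynomials. This gives $\sigma_{m-1}([M-z,G'])\geq\gamma_b/L$ at all roots $z$ of the nonzero ones. These roots and $G'$ are independent of $g_c$. Hence Lemma~\ref{lem:fixed}, with $S=[M-z,G']$ and the single column $g_c$, gives $\sigma_m([M-z,G])\geq\gamma_b/L$ at all of them. By Lemma~\ref{lem:chain} and Step~2,
\[
1=\norm y\leq L^d\gamma_b^{-2(d-1)}\eta .
\]
The number $L$ here does not depend on $\eta$, and the choice $\eta=\frac12L^{-d}\gamma_b^{2(d-1)}$ gives a contradiction. For this $\eta$, \eqref{eq:square} shows that $\Pr(\mathcal E)\leq\delta/b$. Summing over $c$, we find that $\norm{K^{-1}}\leq m/\eta$ with probability at least $1-\delta$.
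\end{proof}

\section{Cluster robustness}

We now bound \eqref{eq:angle}, first for general and then for symmetric matrices. Afterwards we examine sharpness and the consequences for convergence.

\subsection{Main result}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A\in\Cx^{n\times n}$ not be a multiple of the identity, and let $Q$ and $M$ be as in \eqref{eq:Q}, with $m=bd<n$ and $d\geq2$. Let $\Omega\in\R^{n\times b}$ be $\rho$-regular, let $0<\delta<1$, and put $L_*=(\rho n/\delta)^C$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\tang\leq\sqrt n\,\biggl(L_*\min\Bigl\{\frac1{\rd_{b-1}},\;\frac{\rd_{m-1}}{\rd_b^2}\Bigr\}\biggr)^{d-1}.
\end{equation}
If $M$ is normal or $b=1$, the minimum can be replaced by $1/\rd_b$. If $\Omega$ is Gaussian, one can take $L_*=(m/\delta)^C$.
\end{theorem}

\begin{proof}
We may assume $\rd_b>0$. Choose $z_0$ and $z_1$ attaining
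\[
r:=\gamma_{m-1}(M)=\norm{M-z_0}>0,\qquad\omega:=\min_z\norm{A-z}=\norm{A-z_1}.
\]
Since $r\leq\norm{M-z_1}\leq\omega$, we have $\abs{z_0-z_1}\leq2\omega$ and $\norm{A-z_0}\leq3\omega$. Put $A'=(A-z_0)/r$ and $M'=(M-z_0)/r$. Then $A'$ generates the same Krylov spaces as $A$, and $\norm{M'}=1$ and $\gamma_j(M')=\gamma_j(M)/r$. Complete $Q$ to a unitary matrix $[Q,Q_\perp]$. By \eqref{eq:Q},
\[
K:=Q^*K_d(A',\Omega)=K_d(M',Q^*\Omega).
\]
With $K_\perp:=Q_\perp^*K_d(A',\Omega)$, the columns of $Q+Q_\perp K_\perp K^{-1}$ span $\Kr_d(A,\Omega)$. Therefore, as in \cite{Shao},
\begin{equation}\label{eq:tan}
\tang=\norm{K_\perp K^{-1}} .
\end{equation}
We have $\norm{K_\perp}\leq\sqrt d\,(3\omega/r)^{d-1}\norm\Omega$, and $\norm\Omega^2\leq2nb/\delta$ with probability at least $1-\delta/2$. Theorem~\ref{thm:smin}, with $B=Q^*$ and $\Gamma=\Omega$, bounds $\norm{K^{-1}}$ by
\[
L^d\bigl(r/\gamma_{b-1}(M)\bigr)^{d-1}\qquad\text{and by}\qquad L^d\bigl(r/\gamma_b(M)\bigr)^{2(d-1)}.
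\]
If $M$ is normal or $b=1$, it also gives the bound $L^d(r/\gamma_b(M))^{d-1}$. Multiplying these estimates and using $d\leq2(d-1)$ proves the assertions with $L_*=(\rho n/\delta)^C$.

If $\Omega$ is Gaussian, let $O\in\R^{n\times N}$ be an orthonormal basis of the span of the real and imaginary parts of the columns of $Q$. Then $N\leq2m$ and $Q^*\Omega=(Q^*O)(O^\Ttran\Omega)$. So we may use $B=Q^*O$ and the Gaussian matrix $\Gamma=O^\Ttran\Omega$ instead.
\end{proof}

The bound \eqref{eq:main} is finite exactly when $\rd_b>0$, which is also necessary for \eqref{eq:angle} to be finite. Nothing is assumed about the position of the unwanted eigenvalues.

\subsection{A polynomial prefactor for symmetric matrices}

Lemma~\ref{lem:chain} loses a factor $L$ for each root of $\pi$. For symmetric matrices, all roots can be treated at once by the classical device of reflecting zeros in a circle.

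\begin{theorem}\label{thm:sym}
Let $A$ be real symmetric with eigenvalues $\lambda_1,\dotsc,\lambda_n$, and let $Q$ contain real orthonormal eigenvectors for $\lambda_1,\dotsc,\lambda_m$, where $m=bd<n$ and $d\geq2$. For $i\leq m$, let $r_i$ be the $b$th smallest of the numbers $\abs{\lambda_j-\lambda_i}$ with $j\leq m$ and $j\neq i$. Assume that all $r_i$ are positive, and put
\[
\Theta:=\max_{i\leq m<j}\Bigl(1+\frac{\abs{\lambda_j-\lambda_i}}{r_i}\Bigr).
\]
If $\Omega\in\R^{n\times b}$ is Gaussian, then, with probability at least $1-\delta$,
\[
\tang\leq\frac{80\,m^2d\sqrt{b(n-m)}\,\log^2(8m^2d/\delta)}{\delta}\;\Theta^{d-1}.
\]
\end{theorem}

\begin{proof}
By rotation invariance, we may take $A$ diagonal and $Q=[e_1,\dotsc,e_m]$. Let $\omega_j^\Ttran$ be the rows of $\Omega$. By Lemma~\ref{lem:nonsing}, for each $i\leq m$ there is almost surely a unique $\R^b$-valued polynomial $p^{(i)}$ of degree less than $d$ with $\omega_j^\Ttran p^{(i)}(\lambda_j)=\delta_{ij}$ for all $j\leq m$. The matrix in \eqref{eq:tan} has the entries $\omega_j^\Ttran p^{(i)}(\lambda_j)$, $j>m$. Expand
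\[
p^{(i)}(t)=\sum_{k=0}^{d-1}a_{ik}\Bigl(\frac{t-\lambda_i}{r_i}\Bigr)^k,\qquad\text{and put}\quad\beta_k:=\binom{d-1}{k}.
\]
We claim that, for $0<s<1$,
\begin{equation}\label{eq:coef}
\E\norm{a_{ik}}^s\leq\frac{8m\,b^{s/2}}{(1-s)^2}\,\beta_k^s .
\end{equation}
Fix $i$ and $k$. After an affine change of variable, $\lambda_i=0$ and $r_i=1$. Choose a set $J\subset\{1,\dotsc,m\}$ of $b$ indices, containing $i$, such that $\abs{\lambda_j}\geq1$ for all $j$ in $J^{\mathsf c}:=\{1,\dotsc,m\}\setminus J$. Let $u$ be a unit vector orthogonal to $\omega_j$ for $j\in J\setminus\{i\}$, chosen as a function of these rows. We write $\phi_{[k]}$ for the coefficient of $t^k$ in a polynomial $\phi$.

\emph{The almost annihilating polynomial.}
Let $h\in\R^b$ be an independent Gaussian vector and $f=h^\Ttran a_{ik}$. By unique solvability of the interpolation problem, there are numbers $y_1,\dotsc,y_m$ such that
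\begin{equation}\label{eq:quad}
\sum_{j=1}^my_j\,\omega_j^\Ttran p(\lambda_j)=h^\Ttran p_{[k]}
\end{equation}
for every vector polynomial $p$ of degree less than $d$. In particular, $y_i=f$. Suppose that $f\neq0$ and put $\pi=h^\Ttran p^{(i)}/f$, so that $\pi_{[k]}=1$.

Let $j\in J^{\mathsf c}$. As in Lemma~\ref{lem:ann}, the derivative of $f$ with respect to $\omega_j$ in the direction $h$ is $-y_jh^\Ttran p^{(i)}(\lambda_j)=-fy_j\pi(\lambda_j)$. By Cramer's rule, $f$ is a ratio of two linear forms in $\omega_j$. Hence there are unit vectors $v_j$ and $v_j'$, not depending on $\omega_j$, with
\begin{equation}\label{eq:mobius}
\abs{y_j\pi(\lambda_j)}\leq\norm h\Bigl(\frac1{\abs{\omega_j^\Ttran v_j}}+\frac1{\abs{\omega_j^\Ttran v_j'}}\Bigr).
\end{equation}

\emph{Reflection.}
Write $\pi=\alpha\prod_l(t-z_l)$, and obtain $\phi$ from $\pi$ by replacing each factor $t-z_l$ with $\abs{z_l}<1$ by $1-\overline{z_l}t$. Then $\abs{\phi(t)}\leq\abs{\pi(t)}$ for $\abs t\geq1$, and $\abs{\phi(0)}=\abs\alpha\prod_l\max\{1,\abs{z_l}\}$. Expanding the two products gives
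\[
1=\abs{\pi_{[k]}}\leq\beta_k\abs{\phi(0)},\qquad\abs{\phi_{[k]}}\leq\beta_k\abs{\phi(0)} .
\]
Insert $p=\phi u$ into \eqref{eq:quad}. The terms with $j\in J\setminus\{i\}$ vanish. Dividing by $\phi(0)$ and using \eqref{eq:mobius}, we get
\[
\abs f\,\abs{\omega_i^\Ttran u}\leq\beta_k\norm h\biggl(1+\sum_{j\in J^{\mathsf c}}\Bigl(\frac{\abs{\omega_j^\Ttran u}}{\abs{\omega_j^\Ttran v_j}}+\frac{\abs{\omega_j^\Ttran u}}{\abs{\omega_j^\Ttran v_j'}}\Bigr)\biggr).
\]
This also holds when $f=0$, with an arbitrary unit vector in place of a vanishing linear form. Conditionally on everything except $\omega_j$, each ratio is at most $1+\abs{\xi}$ for a standard Cauchy variable $\xi$. Since $\E\abs\xi^s\leq1/(1-s)$, its $s$th moment is at most $2/(1-s)$. Therefore
\begin{equation}\label{eq:mom}
\E\bigl(\abs f\,\abs{\omega_i^\Ttran u}\bigr)^s\leq\frac{4m\,b^{s/2}}{1-s}\,\beta_k^s .
\end{equation}

\emph{Removing the factor $\omega_i^\Ttran u$.}
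Write $p^{(i)}=q/(\omega_i^\Ttran q(0))$, where $\norm{q(0)}=1$ and $q$ depends only on the rows $\omega_j$ with $j\leq m$, $j\neq i$. Let $\mu_s$ be the $s$th absolute moment of a standard normal variable. Elementary estimates give $\mu_s\geq1/2$ and $\mu_{-s}\leq1/(1-s)$. Conditionally on the other rows, the logarithm of $\abs{\omega_i^\Ttran u}/\abs{\omega_i^\Ttran q(0)}$ has mean zero. By Jensen's inequality, the $s$th moment of this ratio is at least $1$. Thus the left-hand side of \eqref{eq:mom} is at least $\mu_s\E\norm{q_{[k]}}^s$. On the other hand, $\E\norm{a_{ik}}^s=\mu_{-s}\E\norm{q_{[k]}}^s$. This proves \eqref{eq:coef}.

\emph{Conclusion.}
Return to the original variable and put $Z_i=\max_k\norm{a_{ik}}/\beta_k$. By the binomial theorem, $\norm{p^{(i)}(\lambda_j)}\leq Z_i\Theta^{d-1}$ for $j>m$. Conditionally on $\omega_1,\dotsc,\omega_m$, the mean of $\norm{K_\perp K^{-1}}_\fro^2$ is therefore at most $(n-m)\Theta^{2(d-1)}\sum_iZ_i^2$. Jensen's inequality and \eqref{eq:coef} show that
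\[
Y:=\frac{\norm{K_\perp K^{-1}}}{\sqrt{b(n-m)}\,\Theta^{d-1}}\qquad\text{satisfies}\qquad\E Y^s\leq b^{-s/2}\sum_{i=1}^m\E Z_i^s\leq\frac{8m^2d}{(1-s)^2}.
\]
Let $x=\log(8m^2d/\delta)>4$ and $s=x/(x+1)$. By Markov's inequality, with probability at least $1-\delta$,
\[
Y\leq\bigl(\mathrm e^x(x+1)^2\bigr)^{1+1/x}\leq\mathrm e\sqrt5\,(x+1)^2\mathrm e^x\leq10x^2\mathrm e^x. \qedhere
\]
\end{proof}

In the setting of \cite{Shao}, we have $r_i\geq\gap_b\cdot(\lambda_{\max}(A)-\lambda_{\min}(A))$. Picking one eigenvalue from each group shows that $\gap_b\leq1/(d-1)$. Hence
\[
\Theta^{d-1}\leq(1+\gap_b)^{d-1}\gap_b^{-(d-1)}\leq\mathrm e\cdot\gap_b^{-(d-1)},
\]
which proves \eqref{eq:introsym}. In the setting of \cite{KS}, the interval $[\lambda_i-r_i,\lambda_i+r_i]$ contains $\lambda_k,\dotsc,\lambda_{k+b}$ for some $k\leq i\leq k+b\leq m$. Thus $2r_i\geq\gapKS_b\abs{\lambda_j-\lambda_i}$ for all $j>m$. Since $\gapKS_b\leq1$, we obtain $\Theta\leq3/\gapKS_b$.

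\begin{remark}
The estimate \eqref{eq:introsym} bypasses $\chim\chic$ and does not bound it. In fact, the spectrum-independent bound on this product proposed in \cite[Conj.~1]{Shao} fails. In the notation of \cite[Thm.~1 and Eq.~(12)]{Shao}, take the cluster interval $[0,3]$ and
\[
\Lambda_1=\diagm(0,\epsilon),\qquad\Lambda_2=\diagm(2\epsilon,1),\qquad\Lambda_3=\diagm(2,3).
\]
The two rows of $\Omega_1(B_1-B_2)$ are left eigenvectors of $\widehat B_2^{(3)}/\epsilon$ for the eigenvalues $0$ and $1$. As $\epsilon\to0$, they almost surely tend to nonzero parallel vectors. Hence $x:=\norm{\widehat B_2^{(3)}}/\epsilon\to\infty$. The definitions give $\chim\geq x$, $\chic\geq\norm{S_{1,3}^{(3)}}^{-1/2}$ and $\norm{S_{1,3}^{(3)}}=O(1+\epsilon x)$, so $\chim\chic\to\infty$.
\end{remark}

\subsection{Sharpness}\label{sec:sharp}

\paragraph{The exponent:}
For symmetric matrices, the optimality of $d-1$ is shown in \cite[Ex.~2]{KS}. The same scaling works for clusters of any shape. Fix $M_0$ with $\gamma_b(M_0)>0$, and let $A=\diagm(\alpha M_0,I)$. Let $G$ and $\Omega_\perp$ be the first $m$ and the remaining rows of $\Omega$, and let $Y_0$ consist of the last $b$ rows of $K_d(M_0,G)^{-1}$. By \eqref{eq:tan}, almost surely
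\[
\alpha^{d-1}\tang\to\norm{\Omega_\perp Y_0}>0\qquad\text{as }\alpha\downarrow0 .
\]
Since $\rd_j/\alpha\to2\gamma_j(M_0)$, the bound \eqref{eq:main} also has order $\alpha^{-(d-1)}$. It thus has the correct order on each of these families, including those with $\rd_{b-1}=0$.

\paragraph{The failure probability:}
In contrast to Theorem~\ref{thm:sym}, the power of $1/\delta$ in \eqref{eq:main} grows with $d$. This is unavoidable. Let $b=1$, let $M$ be multiplication by $t$ on $\Cx[t]/(t^d)$ in the monomial basis, and let $A=\diagm(M,1)$. Write the Gaussian start as $(\xi_0,\dotsc,\xi_d)^\Ttran$. The first column of $K_d(M,Q^*\Omega)^{-1}$ is the Taylor polynomial $p$ of degree $d-1$ of $1/(\xi_0+\dotsb+\xi_{d-1}t^{d-1})$, so \eqref{eq:angle} is at least $\abs{\xi_dp(1)}$. The expression $\xi_0^dp(1)$ is a polynomial in the $\xi_j$ that equals $(-\xi_1)^{d-1}$ at $\xi_0=0$. Restrict $\xi_1,\dotsc,\xi_d$ to $[1,2]$ and $\xi_0$ to a small interval around $0$. It follows that, for some $c_d>0$ and all small $\delta$, \eqref{eq:angle} exceeds $c_d\delta^{-d}$ with probability greater than $\delta$.

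\subsection{Applications}\label{sec:app}

\paragraph{Block Arnoldi:}
Assume that the wanted and unwanted eigenvalues form disjoint sets. Let $X$ be an orthonormal basis of the wanted right invariant subspace, and put $A_1=X^*AX$ and $A_2=Q_\perp^*AQ_\perp$. A standard filtering argument, as in \cite{BER}, turns Theorem~\ref{thm:main} into a convergence bound.

Let $\psi$ be a polynomial of degree at most $\ell-d$ with $\psi(A_1)$ nonsingular. Given $x\in\range(X)$, put $x'=X\psi(A_1)^{-1}X^*x$, and choose $v\in\Kr_d(A,\Omega)$ with $Q^*v=Q^*x'$. Then $v-x'$ lies in the invariant subspace $\range(Q_\perp)$. Its norm is at most $(1+T_*)\norm{x'}$, where $T_*$ is the right-hand side of \eqref{eq:main}. Since $\psi(A)v-x=\psi(A)(v-x')$, with probability at least $1-\delta$ we have
\[
\sin\angle\bigl(\range(X),\Kr_\ell(A,\Omega)\bigr)\leq(1+T_*)\,\norm{\psi(A_1)^{-1}}\,\norm{\psi(A_2)}
\]
simultaneously for all $\ell\geq d$ and all such $\psi$. The last two factors are those of the large-block theory. Suppose that their product is bounded by a geometrically decreasing function of the degree, with a fixed rate. For a Gaussian start, the small block is then compensated by $O\bigl(d\log(m/(\delta\,\rd_b))+\log n\bigr)$ block steps.

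\paragraph{Block Lanczos:}
Let $A$ be symmetric and let $\lambda_1\leq\dotsb\leq\lambda_m<\lambda_{m+1}\leq\dotsb\leq\lambda_n$. Inserting Theorem~\ref{thm:sym} into the Chebyshev estimate \cite[Eq.~(1)]{KS} shows that
\[
O\biggl(\Bigl(m\log\frac3{\gapKS_b}+b\log\frac n{\delta\epsilon}\Bigr)\sqrt{\frac{\lambda_n-\lambda_m}{\lambda_{m+1}-\lambda_m}}\biggr)
\]
matrix-vector products reduce the tangent below $\epsilon<1$, with probability at least $1-\delta$. The count in \cite[Sec.~2.3]{KS} has an additional term $bm$ in the first factor.

\section{Conclusion}

Cluster robustness of randomized small-block Krylov methods requires neither symmetry, diagonalizability nor a Gaussian start. It is governed by the distance to a matrix whose geometric multiplicities exceed the block size. For symmetric matrices and Gaussian starts, Shao's bound holds with a polynomial prefactor and without $\chim\chic$. We have not optimized the constant $C$ in Theorem~\ref{thm:main}. The main remaining question is that of Remark~\ref{rmk:open}: whether $\rd_b^{-(d-1)}$ is the correct order for every nonnormal matrix.

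\end{document}
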